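\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{THEOREM}[section]
\newtheorem{cor}{COROLLARY}[section]
\newtheorem{prop}{PROPOSITION}[section]
\newtheorem{lem}{LEMMA}[section]
\theoremstyle{definition}
\newtheorem{defn}{DEFINITION}[section]
\newtheorem{assum}{ASSUMPTION}[section]
\newtheorem{exam}{EXAMPLE}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}(s,L)}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\bib}{\par\noindent\hangindent=20pt\hangafter=1 }

\begin{document}

\title{Testing error distribution by drifted and shuffled residuals: a sharp reduction of multivariate time series models to i.i.d.\ sampling}
\author{Claude}
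\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for the error distribution of a time series are computed from residuals, and their theory is usually developed for one statistic and one class of models at a time. We show that a single operation on the residuals handles the estimation effect for all statistics at once. Let the conditional mean and scale be fitted by any method that uses only the past. After a small random affine drift and a random permutation, $n$ residuals are close in total variation to one common affine image of $n$ i.i.d.\ errors. The operation does not use the error density, and the result needs no stationarity, mixing or parametric form. For densities of smoothness $s\in(1,2]$, a fitting error of $o(n^{-1/(2s)})$ suffices, and no procedure can work with less. For normal, Student and skew-normal errors the threshold is $n^{-1/4}$. Permutation alone fails even for a nearly root-$n$ fit. As an application, we obtain a kernelized Stein discrepancy test that uses all but a vanishing fraction of the data and keeps its i.i.d.\ critical values, under any data-driven bandwidth rule.
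\end{abstract}

\noindent{\it Keywords and phrases}: Estimation effect; Kernelized Stein discrepancy; Multivariate time series model; Permutation mixture; Total variation.

\section{Introduction}

Let the observations $Y_t\in\R^d$ be generated by
\begin{equation}\label{model}
Y_t=M_t+S_t\eta_t,
\end{equation}
where the vector $M_t$ and the matrix $S_t$ are determined by the past, and the errors $\eta_t$ are independent and identically distributed (i.i.d.) with density $p$. VARMA models, multivariate GARCH models and their nonparametric versions all have this form. Since density forecasts and risk measures depend on $p$, one wants to test
\begin{equation}\label{hyp}
H_0:p=p_0\quad\text{versus}\quad H_1:p\ne p_0,
\end{equation}
or a composite hypothesis such as ellipticity. Many tests are available for i.i.d.\ data. Here, however, one has only the residuals
\begin{equation}\label{res}
\widehat\eta_t=\widehat S_t^{-1}(Y_t-\widehat M_t)
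\end{equation}
of some fit $(\widehat M_t,\widehat S_t)$, and these are neither independent nor identically distributed.

Luo et al.\ (2020) tested (\ref{hyp}) by the kernelized Stein discrepancy (KSD) of Liu et al.\ (2016). For a stationary parametric model estimated at the root-$N$ rate from $N$ observations, they proved that the statistic keeps its i.i.d.\ null limit if it uses only $O(N^{1-\varepsilon})$ residuals with $\varepsilon>1/2$. They left open the treatment of larger subsamples and the choice of bandwidth. Their numerical work uses all residuals, a data-driven bandwidth, and a bootstrap that refits the model. Their subsampling idea raises a general question: how many residuals of a given accuracy can be made to serve as errors, whatever statistic is to be computed from them?

Most of the literature treats particular statistics. Starting from Durbin (1973) and Loynes (1980), residual empirical processes have been expanded for high-dimensional regression (Mammen, 1996), unstable autoregression (Lee and Wei, 1999) and nonparametric autoregression (M\"uller et al., 2009; Neumeyer et al., 2019). The limit is often the same as in a static location-scale model, or at least free of the model parameters; see Pierce and Kopecky (1979), Engler and Nielsen (2009), and Francq and Zako\"ian (2022). The estimation effect can be removed by a martingale transformation (Bai, 2003), cancelled by a suitable sample split (Davis and Fernandes, 2024), or reproduced by a bootstrap (Perera and Silvapulle, 2023). For the KSD with i.i.d.\ data and estimated parameters, Br\"uck et al.\ (2025) found the limit law and a valid bootstrap. These are weak limit theorems, and a statistic outside their scope, such as one based on nearest neighbors or a trained classifier, needs a new proof.

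The closest results in total variation concern permutation mixtures. Han and Niles-Weed (2024) bounded the distance between a shuffled sample of independent variables with different laws and an i.i.d.\ sample from the average law. This covers fitting errors that are fixed in advance. In a time series, the fitting error at time $t$ depends on $\eta_1,\dots,\eta_{t-1}$, and we show that shuffling alone then fails. Adaptively chosen laws are allowed in privacy amplification by shuffling (Erlingsson et al., 2019), but there the aim is to bound the effect of changing one input.

This paper answers the question above. We move the residuals by a small Gaussian random walk of affine maps and then shuffle them. Theorem \ref{main} shows that, if $n$ residuals have accuracy $r$ and $p$ has smoothness $s\in(1,2]$, the output is close in total variation to an affine image of an i.i.d.\ sample from $p$, provided that
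\[
nr^{2s}\to0 .
\]
The density $p$ is unknown, so the result holds under the null and the alternative alike. Every affine invariant test keeps its whole i.i.d.\ power function. The fit may be any rule that does not look ahead, and parametric estimators computed from the full sample are covered after a small randomization. Theorem \ref{sharp} shows that $nr^{2s}\to0$ is necessary for every procedure, and that smoothness beyond $s=2$ does not help. Thus, for smooth densities, $o(r^{-4})$ residuals can serve as errors for all statistics simultaneously. The subsample of Luo et al.\ (2020) has size $o(r^{-1})$ and serves one statistic.

Section 2 gives the construction, and Section 3 states the main results. Section 4 applies them to parametric models and to the KSD test. Section 5 concludes, and all proofs are in the Appendices.

\section{Drifted and shuffled residuals}

\subsection{Preliminaries on affine maps}

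Give $\A=\R^d\times\R^{d\times d}$ the Euclidean inner product and norm. For $v=(a,B)\in\A$, let
\[
T_vx=x+a+Bx .
\]
For $v=(a,B)$ and $w=(a',B')$ we have
\begin{equation}\label{comp}
T_wT_v=T_{w+v+w*v},\qquad w*v=(B'a,B'B),\qquad \|w*v\|\le\|w\|\,\|v\|.
\end{equation}
By (\ref{model}) and (\ref{res}),
\begin{equation}\label{fit}
\widehat\eta_t=T_{e_t}\eta_t,\qquad e_t=\big(\widehat S_t^{-1}(M_t-\widehat M_t),\ \widehat S_t^{-1}S_t-\mathrm I_d\big).
\end{equation}
We call $e_t$ the fitting error. For $\|v\|<1$, let $p_v$ be the density of $T_v\eta$ when $\eta\sim p$. Our smoothness condition is a quantitative form of differentiability in quadratic mean. Below, $\|\cdot\|_2$ is the $L^2$ norm for Lebesgue measure.

\begin{defn}
Let $1<s\le2$ and $L>0$. A density $p$ belongs to $\PP$ if, for each $\|w\|\le1/2$, there is a function $\psi_w:\R^d\to\A$ such that $\int\|\psi_w\|^{2s}p_w\le L^{2s}$ and
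\begin{equation}\label{dqm}
\Big\|\sqrt{p_v}-\sqrt{p_w}-\tfrac12\langle v-w,\psi_w\rangle\sqrt{p_w}\Big\|_2\le L\|v-w\|^s\quad\text{for all }\|v\|\le1/2 .
\end{equation}
\end{defn}

\begin{exam}
By Lemma \ref{smooth}, a positive $C^2$ density belongs to $\mathcal P(2,L)$ for some $L$ if
\begin{equation}\label{J}
J(p)=\int(1+\|x\|)^4\Big(\frac{\|\nabla p\|^4}{p^3}+\frac{\|\nabla^2p\|^2}{p}\Big)dx<\infty .
\end{equation}
This holds for normal and skew-normal densities, for which $\nabla p/p$ and $\nabla^2p/p$ grow polynomially and all moments exist. It holds for the multivariate $t_\nu$ density with any $\nu>0$, for which these ratios are $O(\|x\|^{-1})$ and $O(\|x\|^{-2})$. Since $J$ is convex, it also holds for finite mixtures of such densities.
\end{exam}

\subsection{The construction}

Label the residuals to be used by $t=1,\dots,n$. Any training or burn-in observations have indices $t\le0$. Let $\V$ be a known linear subspace of $\A$ containing every $e_t$. The choice $\V=\A$ is always allowed. Fix $\tau>0$, and put
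\[
m_t=n-t+1,\qquad \omega_t=(n/m_t)^{2/3}.
\]
Note that $\omega_t\ge1$ and $\sum_t\omega_t\le3n$.

\medskip
Step 1. Draw i.i.d.\ standard normal vectors $\xi_1,\dots,\xi_n$ in $\V$, and form the drift
\[
\beta_t=\frac{\tau}{\sqrt n}\sum_{j=1}^t\omega_j\xi_j .
\]

Step 2. Draw a uniform random permutation $\pi$ of $\{1,\dots,n\}$.

Step 3. Set $\widetilde\eta_t=T_{\beta_{\pi(t)}}\widehat\eta_{\pi(t)}$, and discard the drift and the permutation.
\medskip

The draws are independent of each other and of the model. For fixed $d$ the computation takes $O(n)$ operations.

We compare $\widetilde\eta=(\widetilde\eta_1,\dots,\widetilde\eta_n)$ with the following law. The mean drift $\bar\beta=n^{-1}\sum_t\beta_t$ is centered normal on $\V$, with variance $\tau^2n^{-1}\sum_t\omega_t^{-1}\le\tau^2$ in every direction.

\begin{defn}
$Q_{p,\tau}$ is the law of $(T_{\bar\beta}\eta_1,\dots,T_{\bar\beta}\eta_n)$, where the $\eta_t$ are i.i.d.\ with density $p$ and independent of $\bar\beta$.
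\end{defn}

So $Q_{p,\tau}$ describes an i.i.d.\ sample moved by a single affine map near the identity. It does not depend on the time series model or on the fit. Some such map is unavoidable when $p$ is unknown, because the pairs $(p,\,e_t\equiv v)$ and $(p_v,\,e_t\equiv0)$ produce the same residuals.

\section{Asymptotic theory}

\subsection{Technical assumptions}

We measure the accuracy of the fit by
\[
R_n=\Big(\frac1n\sum_{t=1}^n\omega_t\|e_t\|^{2s}\Big)^{1/(2s)} .
\]
The model, the fit and $p$ may all depend on $n$, while $d$, $s$ and $L$ are fixed.

\begin{assum}\label{a1}
There is a filtration $(\F_t)_{t=0}^n$ such that $\eta_t$ is $\F_t$-measurable, is independent of $\F_{t-1}$ and has density $p$, while $e_t\in\V$ is $\F_{t-1}$-measurable.
\end{assum}

\begin{assum}\label{a2}
$p\in\PP$.
\end{assum}

\begin{assum}\label{a3}
$\tau=\tau_n$ satisfies $R_n=o_p(\tau_n)$ and $\tau_n=o(n^{-1/(2s)})$.
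\end{assum}

Assumption \ref{a1} says that the fit does not look ahead. It covers recursive and rolling estimators, online learners, and any learner trained on an initial segment. The filtration may contain covariates and unobserved states.

A sequence $\tau_n$ satisfying Assumption \ref{a3} exists exactly when $R_n=o_p(n^{-1/(2s)})$. The weights cost only a constant factor under uniform bounds, since
\[
R_n\le2\max_t\|e_t\|\qquad\text{and}\qquad ER_n^{2s}\le3\max_tE\|e_t\|^{2s}.
\]
For example, let $s=2$, and suppose that a learner trained on $\ell$ observations has out-of-sample $L^4$ error $O(\ell^{-\gamma})$ with $\gamma>1/4$. Then $\tau_n=n^{-1/4}/\log n$ and $\ell=n^a$ work for any $a\in(1/(4\gamma),1)$, so training takes a vanishing fraction of the data. An error of order $\sqrt{q/\ell}$ similarly allows $q=o(\sqrt n)$ parameters. Unit roots need no separate theory. An autoregressive coefficient estimated with error $O_p(1/\ell)$ on a random walk contributes $O_p(\sqrt n/\ell)$ to $\max_t\|e_t\|$, and $\ell=n^{4/5}$ is enough.

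\subsection{The joint law of $\widetilde\eta$}

Write $\Law(X)$ for the law of $X$, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.

\begin{thm}\label{main}
Suppose Assumptions \ref{a1}--\ref{a2} hold. There is a constant $C=C(d,s,L)$ such that, for all $n\ge1$ and $r,\tau>0$,
\begin{equation}\label{bound}
\epsilon_n:=\TV\big(\Law(\widetilde\eta),Q_{p,\tau}\big)\le P(R_n>r)+\frac r\tau+C\sqrt n\,\tau^s .
\end{equation}
In particular, $\epsilon_n\to0$ if Assumption \ref{a3} also holds.
\end{thm}

No such statement holds for the residuals in their time order. For normal errors and deterministic errors in location, the distance between $\Law(\widehat\eta)$ and $\Law(\eta)$ tends to zero only if $\sum_t\|e_t\|^2\to0$. Theorem \ref{main} with $s=2$ allows this sum to be almost of order $\sqrt n$.

A test is a measurable function $\varphi:(\R^d)^n\to[0,1]$. It is affine invariant if it is unchanged when one invertible affine map is applied to all of its arguments. Any tuning or resampling is regarded as part of $\varphi$.

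For $\mathcal H_0,\mathcal H_1\subset\PP$, which may depend on $n$, consider testing $p\in\mathcal H_0$ against $p\in\mathcal H_1$ from the data $(Y_t,\widehat M_t,\widehat S_t)_{t=1}^n$. Let $\mathcal R_n^{\rm dyn}(r)$ be the minimax sum of the two error probabilities over all models that satisfy Assumption \ref{a1} with $\V=\A$ and $\max_t\|e_t\|\le r$. Let $\mathcal R_n^{\rm iid}(r)$ be the same quantity when the data are i.i.d.\ copies of $T_v\eta$ for one unknown $v$ with $\|v\|\le r$.

\begin{cor}\label{transfer}
(i) Under Assumptions \ref{a1}--\ref{a2}, every affine invariant test satisfies
\[
|E\varphi(\widetilde\eta_1,\dots,\widetilde\eta_n)-E\varphi(\eta_1,\dots,\eta_n)|\le\epsilon_n .
\]
(ii) If $r_n=o(n^{-1/(2s)})$ and $\kappa_n/r_n\to\infty$, however slowly, then
\[
\mathcal R_n^{\rm iid}(r_n)\le\mathcal R_n^{\rm dyn}(r_n)\le\mathcal R_n^{\rm iid}(\kappa_n)+o(1).
\]
\end{cor}

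Part (i) transfers size and power against any sequence of alternatives in $\PP$, contiguous or not. Part (ii) says that $n$ fitting errors which react to the past cost no more than one constant error of slightly larger size.

A smaller $\V$ requires less invariance. Suppose that $S_t$ and $\widehat S_t$ are diagonal, and let $\V$ consist of the pairs $(a,B)$ with $B$ diagonal. Under Assumptions \ref{a1}--\ref{a3}, the whole array of coordinatewise ranks of $\widetilde\eta$ then has asymptotically the same law as for an i.i.d.\ sample. This is a counterpart, for every rank procedure, of the empirical copula result of Neumeyer et al.\ (2019).

\subsection{Sharpness}

Call any randomized map from the data $(Y_t,\widehat M_t,\widehat S_t)_{t=1}^n$ to a vector $X\in(\R^d)^n$ a rule. In the spirit of the deficiency of Le Cam (1986), define
\[
\Delta_n(r)=\inf_{\rm rules}\ \sup_{\rm models}\ \sup_\varphi\ |E\varphi(X)-E\varphi(\eta_1,\dots,\eta_n)| .
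\]
Here $\varphi$ ranges over affine invariant tests, and the models are those satisfying Assumptions \ref{a1}--\ref{a2} with $\V=\A$ and $\max_t\|e_t\|\le r$.

\begin{thm}\label{sharp}
(i) There is $L_0=L_0(d)$ such that, for $1<s\le2$ and $L\ge L_0$,
\[
\Delta_n(r_n)\to0\quad\text{if and only if}\quad nr_n^{2s}\to0 .
\]
If $nr_n^{2s}\to\infty$, then $\liminf\Delta_n(r_n)\ge1/2$.

(ii) Let $p_0$ be any density with mean zero, covariance $\mathrm I_d$ and finite fourth moments, and let $nr_n^4\to\infty$. There are two-component scale mixtures $p_n$ of $p_0$, with the same mean and covariance, that have the following properties. An affine invariant test based on $\eta_1,\dots,\eta_n$ separates $p_0$ from $p_n$ with both error probabilities tending to zero. Yet, for large $n$, two models with error densities $p_0$ and $p_n$, both satisfying Assumption \ref{a1} and $\max_t\|e_t\|\le r_n$, generate data with the same law.
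\end{thm}

Part (ii) shows that $n^{-1/4}$ remains the threshold even for a normal or Student null and infinitely smooth alternatives. Both lower bounds persist if the rule sees arbitrarily many further observations. They concern procedures that know only the accuracy of the fit; knowledge of a specific model may allow more.

The next result explains why Step 1 is needed.

\begin{prop}\label{nodrift}
Let $d=1$, let $p$ be standard normal, and let $n$ be even. There are models satisfying Assumption \ref{a1} with $\max_t\|e_t\|\le2n^{-1/2}\log n$, and tests $\varphi_n$ invariant under both permutations and affine maps, such that
\[
\liminf\big\{E\varphi_n(\widehat\eta_1,\dots,\widehat\eta_n)-E\varphi_n(\eta_1,\dots,\eta_n)\big\}\ge1/4 .
\]
\end{prop}

In this example the fit reacts to one extreme error and aligns the mean of the residuals with it. The drift masks such feedback.

\section{Application to the KSD test}

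\subsection{Estimators computed from the full sample}

Luo et al.\ (2020) estimate a parameter $\theta_0\in\R^q$ from all observations, so their fit looks ahead. A small randomization removes this difficulty. Let $e_t(\theta)$ be the fitting error obtained from a fixed $\theta$ and the chosen initial values. Assume that it is jointly measurable and satisfies Assumption \ref{a1} for each $\theta$. Assume also that, for $\theta$ in a fixed neighborhood of $\theta_0$,
\begin{equation}\label{lip}
\|e_t(\theta)\|\le K_t\|\theta-\theta_0\|+D_n,\qquad \max_{1\le t\le n}EK_t^{2s}=O(1).
\end{equation}
This plays the role of their Assumptions 3.3(i) and 3.5. The term $D_n$ is the effect of the initial values. If these are forgotten geometrically, a burn-in of $(\log n)^2$ observations makes $D_n$ smaller than every power of $n$.

\begin{thm}\label{param}
Suppose Assumption \ref{a2} and (\ref{lip}) hold. Let $\widehat\theta$ be any $\F_n$-measurable estimator, and suppose that
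\[
\widehat\theta-\theta_0=o_p(a_n),\qquad a_n+D_n=o_p(\tau_n),\qquad \tau_n=o(n^{-1/(2s)})
\]
for constants $a_n>0$. Compute the residuals at $\widehat\theta+a_n\zeta$, where $\zeta\sim N(0,\mathrm I_q)$ is drawn independently. Then $\epsilon_n\to0$.
\end{thm}

For a root-$n$ estimator and $s=2$, one can take $a_n=n^{-2/5}$ and $\tau_n=n^{-3/10}$. No expansion or limit law of $\widehat\theta$ is needed.

\subsection{The test statistic and its critical values}

The KSD statistic is not affine invariant. Under the simple null in (\ref{hyp}), the remaining affine map can be removed by one posterior draw. This device is known; see Durbin (1961) and Johnson (2007). Let $\tau\le1/4$, and let $\nu$ be the law of $\bar\beta$ conditioned on $\|\bar\beta\|\le\sqrt\tau$.

\medskip
Step 4. Draw $b$ from the law proportional to $\prod_{t=1}^n(p_0)_v(\widetilde\eta_t)\,\nu(dv)$, or put $b=0$ if this measure cannot be normalized. Set $\check\eta_t=T_b^{-1}\widetilde\eta_t$.
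\medskip

For a Gaussian kernel $k$ and $s_0=\nabla\log p_0$, define
\begin{align*}
u(x,x')={}&s_0(x)^\top s_0(x')k(x,x')+s_0(x)^\top\nabla_{x'}k(x,x')\\
&+s_0(x')^\top\nabla_xk(x,x')+\operatorname{tr}\nabla_{x,x'}k(x,x'),\\
\check{\mathbb S}={}&\frac{2}{n(n-1)}\sum_{1\le i<j\le n}u(\check\eta_i,\check\eta_j).
\end{align*}
Let $\mathbb S(p,p_0)=Eu(\eta_1,\eta_2)$. We use two results of Liu et al.\ (2016). First, for an i.i.d.\ sample from $p_0$ with $Eu^2(\eta_1,\eta_2)<\infty$, $n$ times the above U-statistic converges in law to $\chi_0=\sum_m\lambda_m(Z_m^2-1)$. Here the $Z_m$ are i.i.d.\ standard normal and the $\lambda_m$ are the eigenvalues of $u$ under $p_0$. Second, $\mathbb S(p,p_0)>0$ if $p\ne p_0$ are positive $C^1$ densities with $p\nabla\log(p_0/p)\in L^2$.

\begin{thm}\label{ksd}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, or that the conditions of Theorem \ref{param} hold.

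(i) Under $H_0$,
\[
\TV\big(\Law(\check\eta_1,\dots,\check\eta_n),\,p_0^{\otimes n}\big)\le\epsilon_n+(d+d^2)\tau_n\to0 .
\]

(ii) Suppose also that $p$, $p_0$ and $k$ are fixed, $s_0$ is Lipschitz on $\R^d$, and $E\|\eta_t\|^2<\infty$. Then $\check{\mathbb S}\to\mathbb S(p,p_0)$ in probability, and under $H_0$, $n\check{\mathbb S}\xrightarrow{d}\chi_0$.
\end{thm}

Part (ii) gives the null limit and the consistency obtained by Luo et al.\ (2020), with all observations after the burn-in in place of their subsample. Part (i) gives more. Any procedure that has level $\alpha$ for i.i.d.\ data has level at most $\alpha+o(1)$ on $\check\eta$. This includes the wild bootstrap and the aggregation over bandwidths of Schrab et al.\ (2022). For an arbitrary data-driven kernel or bandwidth, critical values can be obtained by running the same rule on i.i.d.\ draws from $p_0$. The time series model is never simulated or refitted.

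\section{Concluding remarks}

For inference on the error distribution, a time series fitted with accuracy $o(n^{-1/(2s)})$ can be replaced by an i.i.d.\ sample known up to one affine map, and this accuracy is necessary. Questions of calibration, tuning and power can therefore be studied in the i.i.d.\ setting.

The results have limits. They concern randomized residuals, and they do not give the limit law of the unmodified full-sample statistic of Luo et al.\ (2020). Shuffling destroys the time order, so the method does not test serial dependence. Finally, although the threshold is sharp, we do not claim that the rate at which (\ref{bound}) tends to zero is optimal, and we have not studied finite-sample performance numerically.

\appendix
\section*{Appendices}
\setcounter{section}{1}
\setcounter{equation}{0}

Throughout, $C$ is a constant that may change from line to line. In Lemma \ref{swap} and the proof of Theorem \ref{main}, it depends only on $d$, $s$ and $L$.

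\subsection{Two technical lemmas}

The first lemma says that a symmetric function can hardly tell whether a perturbation sits on one coordinate or is spread evenly over all of them. The gain of $m^{-1/2}$ from symmetry also appears in Theorem 1.6 of Han and Niles-Weed (2024). Here we need, in addition, that the first-order terms cancel.

\begin{lem}\label{swap}
Let $\eta_1,\dots,\eta_m$ be i.i.d.\ with density $p\in\PP$. Let $v,w,y\in\A$ satisfy $\|v\|,\|w\|\le z$ and $\|y\|\le z^2$, and put $\bar w=\{v+(m-1)w\}/m$. Then, for every symmetric measurable $F:(\R^d)^m\to[0,1]$,
\[
\big|EF(T_{v+y}\eta_1,T_w\eta_2,\dots,T_w\eta_m)-EF(T_{\bar w}\eta_1,\dots,T_{\bar w}\eta_m)\big|\le C\Big(\frac{z^s}{\sqrt m}+z^{2s}\Big).
\]
\end{lem}

\begin{lem}\label{smooth}
A positive $C^2$ density with $J(p)\le J_0$ belongs to $\PP$ for all $1<s\le2$, with $L$ depending only on $d$ and $J_0$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{swap}.} The claim is trivial for $z>1/4$, so let $z\le1/4$. Put $f=\sqrt{p_w}$ and $\ell=\langle v-w,\psi_w\rangle$. Let $X=(X_1,\dots,X_m)$ have i.i.d.\ coordinates with density $p_w$, and write $\bar g=m^{-1}\sum_ig(X_i)$ for any function $g$. We have $E|\ell(X_1)|^{2s}\le Cz^{2s}$. Also $E\ell(X_1)=0$, because a score in quadratic mean is centered. We compare both expectations in the lemma with
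\[
A=E\{F(X)(1+\bar\ell)\}.
\]

\emph{The first expectation.} By (\ref{dqm}) and $\|y\|\le z^2\le z^s$,
\[
\sqrt{p_{v+y}}=f+f\ell/2+R,\qquad\|R\|_2\le Cz^s .
\]
Squaring gives $p_{v+y}=(1+\ell)p_w+2fR+(f\ell/2+R)^2$. The last term lies between $0$ and $\ell^2p_w/2+2R^2$. Hence we can write
\[
p_{v+y}=(1+\ell+g_1+g_2)p_w+D,
\]
where $g_1=(2R/f)1\{f>0\}$, $0\le g_2\le\ell^2/2$ and $0\le D\le2R^2$. Each of $Eg_1^2(X_1)$, $Eg_2^s(X_1)$ and $\int D$ is at most $Cz^{2s}$. Integrating the display shows that $E(g_1+g_2)(X_1)=-\int D$.

By symmetry, $E\{F(X)g(X_1)\}=E\{F(X)\bar g\}$ for every integrable $g$. So the first expectation differs from $A$ by at most
\[
E|\bar g_1-E\bar g_1|+E|\bar g_2-E\bar g_2|+2\int D\le C\Big(\frac{z^s}{\sqrt m}+z^2m^{1/s-1}+z^{2s}\Big).
\]
For $g_2$ we used the inequality $E|\sum_iU_i|^s\le2\sum_iE|U_i|^s$, valid for independent centered $U_i$ and $1\le s\le2$ (von Bahr and Esseen, 1965). With $x=z^s\sqrt m$, the middle term equals $x^{2/s}/m\le(x+x^2)/m$. It is therefore bounded by the sum of the other two.

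\emph{The second expectation.} Since $\bar w-w=(v-w)/m$, (\ref{dqm}) gives
\[
\sqrt{p_{\bar w}}=f+\frac{f\ell}{2m}+R',\qquad\|R'\|_2\le C(z/m)^s,\qquad h:=\|\sqrt{p_{\bar w}}-f\|_2\le Cz/m .
\]
Write $\sqrt{p_{\bar w}}=af+g$ with $g$ orthogonal to $f$. Then $a=1-h^2/2\in[0,1]$ and $\|g\|_2^2=1-a^2\le h^2$. As $f\ell$ is orthogonal to $f$, we also have $\|g-f\ell/(2m)\|_2\le\|R'\|_2$.

Let $\Psi=(af+g)^{\otimes m}$ and $\Psi_0=f^{\otimes m}$, and expand $\Psi$ into $2^m$ orthogonal tensor products.
\begin{itemize}
\item The term with no factor $g$ is within $1-a^m\le mh^2/2$ of $\Psi_0$ in $L^2$.
\item The sum of the terms with one factor $g$ is at distance $\sqrt m\,\|a^{m-1}g-f\ell/(2m)\|_2\le\sqrt m(\|R'\|_2+mh^3)$ from $\bar\ell\,\Psi_0/2$.
\item The sum of the other terms has squared norm $P\{\mathrm{Bin}(m,\|g\|_2^2)\ge2\}\le m^2h^4$.
\end{itemize}
Consequently,
\[
\|\Psi-\Psi_0-\bar\ell\,\Psi_0/2\|_2\le C(z^2/m+z^sm^{1/2-s})\le Cz^s/\sqrt m .
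\]
Moreover, $\|\Psi-\Psi_0\|_2^2=2(1-a^m)\le Cz^2/m$. The identity
\[
\Psi^2-(1+\bar\ell)\Psi_0^2=2\Psi_0(\Psi-\Psi_0-\bar\ell\,\Psi_0/2)+(\Psi-\Psi_0)^2
\]
and the Cauchy--Schwarz inequality show that the second expectation, $\int F\Psi^2$, differs from $A$ by at most $Cz^s/\sqrt m$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{smooth}.} For $v=(a,B)$ with $\|v\|\le1/2$, let $U_vf=|\det(\mathrm I_d+B)|^{-1/2}f\circ T_v^{-1}$. This is a linear isometry of $L^2$, and $\sqrt{p_v}=U_v\sqrt p$. For $f\in C^2$, put $N_jf=\sum_{i=0}^j(1+\|x\|)^i\|\nabla^if\|$. The first two derivatives of $T_v^{-1}x$ in $v$ are bounded by $C(1+\|T_v^{-1}x\|)$. The chain rule thus gives $\|\nabla_v^jU_vf\|\le CU_v(N_jf)$ pointwise for $j=1,2$. By Taylor's formula and Minkowski's inequality,
\begin{equation}\label{taylor}
\big\|U_vf-U_wf-\langle v-w,\nabla_wU_wf\rangle\big\|_2\le C\min_{j=1,2}\|v-w\|^j\|N_jf\|_2 .
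\end{equation}
Likewise, $\psi_w=\nabla_w\log p_w$ satisfies
\begin{equation}\label{score}
\|\psi_w(T_wx)\|\le C\{1+(1+\|x\|)\|\nabla\log p(x)\|\}.
\end{equation}
By (\ref{J}), both $\|N_2\sqrt p\|_2^2$ and $\int\|\psi_w\|^4p_w$ are at most $C(1+J_0)$. Since $\|v-w\|\le1$ and $s\le2$, the claim follows. \qed

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{transfer}}

The plan is to add a predictable correction that cancels the sum of the fitting errors. The correction has the form of the drift of a discrete Brownian bridge. It cannot be computed from the data, but a Gaussian shift hides it inside $\beta_t$. Once it is added, the average of the future perturbations is known in advance, and Lindeberg's replacement method applies.

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.} We may assume $r\le\tau$ and $\sqrt n\tau^s\le1$, since otherwise (\ref{bound}) is trivial. Both laws in (\ref{bound}) are exchangeable. It is therefore enough to bound
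\begin{equation}\label{goal}
\big|EF(T_{\beta_1}T_{e_1}\eta_1,\dots,T_{\beta_n}T_{e_n}\eta_n)-EF(T_{\bar\beta}\eta_1,\dots,T_{\bar\beta}\eta_n)\big|
\end{equation}
for symmetric $F$ with values in $[0,1]$.

\emph{Step 1: stopping.} Replace $e_t$ by $e_t1\{\sum_{j\le t}\omega_j\|e_j\|^{2s}\le nr^{2s}\}$. This is still $\F_{t-1}$-measurable, and nothing changes on $\{R_n\le r\}$. At the cost $P(R_n>r)$, we may thus assume that, surely,
\begin{equation}\label{budget}
\sum_t\omega_t\|e_t\|^{2s}\le nr^{2s},\qquad\sum_t\omega_t\|e_t\|^2\le3nr^2 .
\end{equation}
The second bound follows from the first by H\"older's inequality and $\sum_t\omega_t\le3n$.

\emph{Step 2: the hidden correction.} Put
\[
\sigma_j=\frac{\tau\omega_j}{\sqrt n},\qquad \mu_j=\frac{e_j}{m_j\sigma_j},\qquad c_t=-\sum_{j\le t}\frac{e_j}{m_j}.
\]
Then $\beta_t+c_t=\sum_{j\le t}\sigma_j(\xi_j-\mu_j)$. Since $m_j^{-2}=\omega_j^3/n^2$,
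\begin{equation}\label{cm}
\|\mu\|^2:=\sum_j\|\mu_j\|^2=\frac1{n\tau^2}\sum_j\omega_j\|e_j\|^2\le\frac{3r^2}{\tau^2}.
\end{equation}
Given $\F_n$, the vectors $e$, $\eta$ and $\mu$ are fixed, and $\xi$ is standard normal in $\V^n$. By Pinsker's inequality, the conditional laws of $\xi$ and $\xi-\mu$ are within $\|\mu\|/2\le r/\tau$ in total variation. At the cost $r/\tau$, we may therefore replace the arguments of the first $F$ in (\ref{goal}) by
\[
X_t=T_{\beta_t+c_t}T_{e_t}\eta_t=T_{v_t+y_t}\eta_t,\qquad v_t=\beta_t+c_t+e_t,\quad y_t=(\beta_t+c_t)*e_t ,
\]
where we used (\ref{comp}). The term $e_j/m_j$ occurs in exactly $m_j$ of the $c_t$. Hence
\begin{equation}\label{balance}
\sum_{t=1}^nv_t=n\bar\beta .
\end{equation}

\emph{Step 3: replacement.} Let $\mathcal G_t=\F_t\vee\sigma(\xi_1,\dots,\xi_n)$. The errors $\eta_t,\dots,\eta_n$ are i.i.d.\ and independent of $\mathcal G_{t-1}$. Put $b_n=0$ and, for $0\le t<n$,
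\begin{equation}\label{bt}
b_t=\frac1{n-t}\sum_{j>t}v_j=\frac1{n-t}\Big(n\bar\beta-\sum_{j\le t}v_j\Big).
\end{equation}
The second expression, which comes from (\ref{balance}), shows that $b_t$ is $\mathcal G_{t-1}$-measurable for $t\ge1$. So are $v_t$, $y_t$ and $X_1,\dots,X_{t-1}$. Furthermore,
\[
b_0=\bar\beta,\qquad b_{t-1}=\frac{v_t+(m_t-1)b_t}{m_t}\quad(1\le t\le n).
\]
Define
\[
H_t=(X_1,\dots,X_t,T_{b_t}\eta_{t+1},\dots,T_{b_t}\eta_n),\qquad0\le t\le n .
\]
Then $H_0$ has law $Q_{p,\tau}$, and $H_n=(X_1,\dots,X_n)$.

Let $z_t'=\|\beta_t\|+\|c_t\|+\|b_t\|$ and $z_t=\|e_t\|+z_t'$. Then $\|v_t\|,\|b_t\|\le z_t$ and $\|y_t\|\le z_t^2$. Conditionally on $\mathcal G_{t-1}$, the function $F(X_1,\dots,X_{t-1},\cdot)$ is symmetric in its $m_t$ free arguments. Lemma \ref{swap} with $(v,w,y)=(v_t,b_t,y_t)$ compares its expectations at $H_t$ and $H_{t-1}$. Summing over $t$ gives
\begin{equation}\label{tele}
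|EF(H_n)-EF(H_0)|\le C\sum_{t=1}^nE\Big(\frac{z_t^s}{\sqrt{m_t}}+z_t^{2s}\Big).
\end{equation}

\emph{Step 4: summation.} Let $l_t=(n/m_t)^{1/6}\ge1$. We have
\[
\sum_{j\le t}\sigma_j^2=\tau^2n^{1/3}\sum_{i=m_t}^ni^{-4/3}\le4\tau^2l_t^2 .
\]
Hence $(E\|\beta_t\|^4)^{1/4}\le C\tau l_t$. By (\ref{cm}) and the Cauchy--Schwarz inequality, $\|c_t\|\le2\tau l_t\|\mu\|\le4rl_t$. For $t<n$, the weights satisfy $\omega_j\ge\omega_{t+1}$ when $j>t$, so (\ref{budget}) gives
\[
\frac1{n-t}\sum_{j>t}\|e_j\|\le\Big\{\frac{3nr^2}{(n-t)\omega_{t+1}}\Big\}^{1/2}=\sqrt3\,r\,l_{t+1}.
\]
Also $(n-t)^{-1}\sum_{j>t}l_j\le\frac65l_{t+1}$ and $l_{t+1}\le2^{1/6}l_t$. The first expression in (\ref{bt}), Minkowski's inequality and $r\le\tau$ now yield $\{E(z_t')^4\}^{1/4}\le C\tau l_t$. As $s\le2$,
\[
\sum_tE\Big\{\frac{(z_t')^s}{\sqrt{m_t}}+(z_t')^{2s}\Big\}\le C\sum_{m=1}^n\big(\tau^sn^{1/3}m^{-5/6}+\tau^{2s}n^{2/3}m^{-2/3}\big)\le C(\sqrt n\tau^s+n\tau^{2s}).
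\]
For the fitting errors, (\ref{budget}) gives $\sum_t\|e_t\|^{2s}\le nr^{2s}$ and
\[
\sum_t\frac{\|e_t\|^s}{\sqrt{m_t}}\le\Big(\sum_t\omega_t\|e_t\|^{2s}\Big)^{1/2}\Big(\sum_t\frac1{\omega_tm_t}\Big)^{1/2}\le\sqrt{3n/2}\;r^s .
\]
So (\ref{tele}) is at most $C\sqrt n\tau^s$, which proves (\ref{bound}). Under Assumption \ref{a3}, there are constants $r_n=o(\tau_n)$ with $P(R_n>r_n)\to0$, and hence $\epsilon_n\to0$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{transfer}.} Part (i) holds because $T_{\bar\beta}$ is almost surely invertible. In (ii), the first inequality holds because the i.i.d.\ problem is the submodel with $\widehat M_t=0$, $\widehat S_t=\mathrm I_d$ and $e_t\equiv v$. For the second, choose $\tau_n$ with $r_n=o(\tau_n)$ and $\tau_n=o(\min\{\kappa_n,n^{-1/(2s)}\})$, and apply a nearly minimax test for the i.i.d.\ problem to $\widetilde\eta$. By (\ref{bound}), $\epsilon_n\to0$ uniformly over the models. The law $Q_{p,\tau}$ is a mixture over $v$ of the laws of i.i.d.\ copies of $T_v\eta$, and the mixing law gives mass $o(1)$ to $\{\|v\|>\kappa_n\}$. The claim follows. \qed

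\subsection{Proofs of Theorem \ref{sharp} and Proposition \ref{nodrift}}

\noindent\textbf{Proof of Theorem \ref{sharp}.} Taking $r=2r_n$ and $\tau=(r_n/\sqrt n)^{1/(s+1)}$ in (\ref{bound}) gives $\Delta_n(r_n)\le C(\sqrt n\,r_n^s)^{1/(s+1)}$. This proves sufficiency in (i).

For the lower bounds we may decrease $r_n$, and so assume $r:=r_n/(2\sqrt d)\to0$. Let $\Lambda_1,\Lambda_2,\dots$ be i.i.d., $\F_0$-measurable and unobserved, and equal to $e^{\pm r}/\sqrt{\cosh2r}$ with probability $1/2$ each. Then $E\Lambda_t^2=1$. Given a density $p^{(0)}$, let $p^{(1)}$ be the density of $\Lambda_1\eta$ for an independent $\eta\sim p^{(0)}$.

Consider two models, both with $M_t=\widehat M_t=0$ and $\widehat S_t=\mathrm I_d$. In the first, $S_t=\Lambda_t\mathrm I_d$ and $p=p^{(0)}$. In the second, $S_t=\mathrm I_d$ and $p=p^{(1)}$. For large $n$, both have $\max_t\|e_t\|\le r_n$. In both, the $Y_t$ are i.i.d.\ with density $p^{(1)}$, so every rule has the same output law. If $p^{(0)},p^{(1)}\in\PP$, it follows that
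\begin{equation}\label{two}
\Delta_n(r_n)\ge\tfrac12|E_0\varphi-E_1\varphi|
\end{equation}
for each affine invariant $\varphi$. Here $E_i$ refers to an i.i.d.\ sample $X_1,\dots,X_n$ from $p^{(i)}$.

For a radial function $g$, put
\[
G(v)=\frac1n\sum_{t=1}^ng(T_vX_t),\qquad\gamma_i=\int g\,p^{(i)} .
\]
Define $\widehat v$ by $T_{\widehat v}x=\widehat\Sigma^{-1/2}(x-\bar X)$, with $\bar X$ and $\widehat\Sigma$ the sample mean and covariance. The statistic $G(\widehat v)$ depends only on Mahalanobis distances, so it is affine invariant.

\emph{Part (ii).} Take $p^{(0)}=p_0$, $p_n=p^{(1)}$ and $g(x)=\|x\|$. Both densities have mean zero, covariance $\mathrm I_d$ and bounded fourth moments, so $\widehat v=O_p(n^{-1/2})$. Since $|g(T_vx)-g(x)|\le\|v\|(1+\|x\|)$, we get $G(\widehat v)=\gamma_i+O_p(n^{-1/2})$ under $p^{(i)}$. On the other hand,
\[
\gamma_0-\gamma_1=\gamma_0\Big(1-\frac{\cosh r}{\sqrt{\cosh2r}}\Big)\sim\frac{\gamma_0r^2}2,
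\]
and $\sqrt n\,r^2\to\infty$. Comparing $G(\widehat v)$ with $(\gamma_0+\gamma_1)/2$ proves (ii).

\emph{Necessity in (i).} Put $\delta=r^s$. Passing to a subsequence, assume $n\delta^2\to c\in(0,\infty]$. Fix a nonzero smooth radial function $\chi$ with values in $[0,1]$, supported in $\{1\le\|x\|\le2\}$. With $\phi$ the standard normal density and $Z$ a normalizing constant, let
\[
g(x)=\chi(x)\cos\Big(\frac{\pi}{2r}\log\|x\|\Big),\qquad p^{(0)}=\phi(1+\delta g)/Z .
\]
Repeated integration by parts in the radius shows that
\begin{equation}\label{osc}
\int gf=O(r^K)\quad\text{for every }K,
\end{equation}
uniformly over families of smooth $f$ whose derivatives of each order are uniformly bounded on the support of $\chi$. In particular $Z=1+O(r^K)$, and both $p^{(i)}$ have mean zero and covariance $\{1+O(r^K)\}\mathrm I_d$.

We first check that $p^{(i)}\in\PP$. We can write $p^{(i)}=\phi_i(1+\delta g_i)/Z$, where $\phi_0=\phi$ and $\phi_1$ is the corresponding scale mixture of $\phi$. The functions $g_i$ are supported in $\{\|x\|\le3\}$ and satisfy $\|\nabla^jg_i\|\le Cr^{-j}$ for $j=0,1,2$. Thus $(Zp^{(i)})^{1/2}=\sqrt{\phi_i}+f_i$, with $\|N_2\sqrt{\phi_i}\|_2\le C$ and $\|N_jf_i\|_2\le C\delta r^{-j}$. Apply (\ref{taylor}) to each summand. With $h=\|v-w\|\le1$, the left side of (\ref{dqm}) is at most
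\[
Ch^2+C\delta\min\{h/r,(h/r)^2\}\le Ch^s .
\]
Since $\delta\le r$, we also have $\|\nabla\log p^{(i)}(x)\|\le C(1+\|x\|)$, and (\ref{score}) gives the moment condition. These constants depend only on $d$, so both densities belong to $\mathcal P(s,L_0)$.

Next we compute the means. Let $V=\frac12\int\chi^2\phi>0$. By (\ref{osc}) and the Riemann--Lebesgue lemma,
\[
\gamma_0=Z^{-1}\Big(\int g\phi+\delta\int g^2\phi\Big)=\delta\{V+o(1)\}.
\]
The two values of $\Lambda_1$ produce phases in $g(\Lambda_1x)$ that differ by exactly $\pi$. Hence $g^*(x):=Eg(\Lambda_1x)=O(r)$ uniformly in $x$, and
\[
\gamma_1=Z^{-1}\Big(\int g\phi_1+\delta\int g^*g\phi\Big)=o(\delta).
\]
The function $g$ is bounded, and its variance tends to $V$ under both densities. Lindeberg's theorem gives $\sqrt n\{G(0)-\gamma_i\}\xrightarrow{d}N(0,V)$ under $p^{(i)}$.

It remains to replace $G(0)$ by $G(\widehat v)$. Put $\Gamma(v)=E_iG(v)$, so that
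\[
Z\,\Gamma(v)=\int g\,(\phi_i)_v+\delta\int g(T_vx)g_i(x)\phi_i(x)\,dx .
\]
On $\{\|v\|\le r\}$, the gradient of the first term is $O(r^K)$ by (\ref{osc}), and that of the second is $O(\delta/r)$. Next, let $W(v)=G(rv)-\Gamma(rv)$ for $\|v\|\le1$. Each partial derivative of $W$ of a fixed order is an average of bounded, centered i.i.d.\ variables, so its second moment is $O(1/n)$ uniformly in $v$. Sobolev's embedding on the unit ball of $\A$ then gives $\sup_{\|v\|\le1}\|\nabla W(v)\|=O_p(n^{-1/2})$.

Finally, $\widehat v=O_p(n^{-1/2}+r^2)=o_p(r)$, because $s>1$ and $c>0$. Combining these bounds,
\[
G(\widehat v)-G(0)=\frac{\|\widehat v\|}{r}\,O_p(\delta+n^{-1/2})=o_p(\delta).
\]
For $\varphi=1\{G(\widehat v)>\delta V/2\}$ we obtain $E_0\varphi-E_1\varphi\to2\Phi(\sqrt{cV}/2)-1$, where $\Phi$ is the standard normal distribution function. The limit is positive, and it equals one if $c=\infty$. Now (\ref{two}) completes the proof. \qed

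\medskip
\noindent\textbf{Proof of Proposition \ref{nodrift}.} Let $r=n^{-1/2}\log n$. For a sample with mean $\bar x$ and standard deviation $\widehat\sigma$, let $W=\max_t|x_t-\bar x|/\widehat\sigma$. This statistic has both invariances. The four events
\[
A_\vartheta=\{\operatorname{dist}(W/r,\ \mathbb Z+\vartheta)<1/8\},\qquad\vartheta\in\{0,\tfrac14,\tfrac12,\tfrac34\},
\]
are disjoint. Choose $\vartheta$ so that $A_\vartheta$ has probability at most $1/4$ for an i.i.d.\ normal sample, and let $\varphi_n$ be its indicator.

Let $x_0$ be the error of largest absolute value among $\eta_1,\dots,\eta_{n/2}$. Choose $a=a(x_0)$ measurably with $|a|\le2r$ and $|x_0-a/2|\in r(\mathbb Z+\vartheta)$. Put $e_t=0$ for $t\le n/2$ and $e_t=(a,0)$ for $t>n/2$. Assumption \ref{a1} holds.

The residuals have mean $a/2+O_p(n^{-1/2})$ and standard deviation $1+O_p(n^{-1/2})$. After centering, they differ from the errors by $O_p(r)$ uniformly in $t$. The gap between the two largest $|\eta_t|$ is of exact order $(\log n)^{-1/2}$ in probability, which is much larger than $r$. So, with probability tending to $1/2$, the maximum in $W$ is attained at $x_0$. On that event,
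\[
W=|x_0-a/2|+O_p\big(\sqrt{\log n/n}\big)=|x_0-a/2|+o_p(r).
\]
Thus $A_\vartheta$ has probability at least $1/2-o(1)$ for the residuals. \qed

\subsection{Proofs of Theorems \ref{param}--\ref{ksd}}

\noindent\textbf{Proof of Theorem \ref{param}.} Given $\F_n$, the laws of $\widehat\theta+a_n\zeta$ and $\theta_0+a_n\zeta$ are within $\min\{1,\|\widehat\theta-\theta_0\|/a_n\}$ in total variation. The expectation of this bound tends to zero, so we may compute the residuals at $\theta_0+a_n\zeta$. Assumption \ref{a1} then holds for the filtration $\F_t\vee\sigma(\zeta)$. By (\ref{lip}), with probability tending to one,
\[
R_n\le a_n\|\zeta\|\Big(\frac1n\sum_t\omega_tK_t^{2s}\Big)^{1/(2s)}+2D_n=o_p(\tau_n).
\]
Theorem \ref{main} gives the result. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{ksd}.} (i) Let $b^*\sim\nu$, and let $X_t=T_{b^*}\eta_t^*$ for an independent i.i.d.\ sample $\eta^*$ from $p_0$. By Markov's inequality,
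\[
\TV(\Law(X),Q_{p_0,\tau})\le P(\|\bar\beta\|>\sqrt\tau)\le(d+d^2)\tau .
\]
If Step 4 is applied to $X$, then $b$ is drawn from the conditional law of $b^*$ given $X$. So $(b,X)$ has the law of $(b^*,X)$, and $(T_b^{-1}X_t)_{t=1}^n$ has exactly the law $p_0^{\otimes n}$. Applying the same randomized map to two laws cannot increase their total variation distance, and (i) follows.

(ii) The Gaussian kernel has bounded derivatives and $s_0$ is Lipschitz. Hence $|u(x,x')|\le C(1+\|x\|)(1+\|x'\|)$ and, for $\|v\|\le1$,
\begin{equation}\label{ulip}
|u(T_vx,T_vx')-u(x,x')|\le C\|v\|(1+\|x\|)^2(1+\|x'\|)^2 .
\end{equation}
In particular $Eu^2(\eta_1,\eta_2)<\infty$. The null limit follows from (i) and the limit theorem of Liu et al.\ (2016) stated in Subsection 4.2.

For the convergence in probability, since $\epsilon_n\to0$, we may suppose that $\widetilde\eta_t=T_{\bar\beta}\eta_t$. Then $\check\eta_t=T_b^{-1}T_{\bar\beta}\eta_t=T_{\widehat v}\eta_t$, where $\widehat v\to0$ in probability because $\|b\|\le\sqrt{\tau_n}$. The law of large numbers for U-statistics, applied to $u$ and to the envelope in (\ref{ulip}), gives $\check{\mathbb S}\to\mathbb S(p,p_0)$ in probability. \qed

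\begin{center}
{\large\textbf{REFERENCES}}
\end{center}

\bib Bai, J. (2003). Testing parametric conditional distributions of dynamic models. {\it Review of Economics and Statistics} {\bf 85}, 531--549.

\bib Br\"uck, F., Reimoser, V. and Baier, F. (2025). Composite goodness-of-fit test with the kernel Stein discrepancy and a bootstrap for degenerate U-statistics with estimated parameters. arXiv:2510.22792.

\bib Davis, R. A. and Fernandes, L. (2024). Sample splitting and assessing goodness-of-fit of time series. arXiv:2403.07158.

\bib Durbin, J. (1961). Some methods of constructing exact tests. {\it Biometrika} {\bf 48}, 41--55.

\bib Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. {\it Annals of Statistics} {\bf 1}, 279--290.

\bib Engler, E. and Nielsen, B. (2009). The empirical process of autoregressive residuals. {\it Econometrics Journal} {\bf 12}, 367--381.

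\bib Erlingsson, \'U., Feldman, V., Mironov, I., Raghunathan, A., Talwar, K. and Thakurta, A. (2019). Amplification by shuffling: from local to central differential privacy via anonymity. In {\it ACM--SIAM Symposium on Discrete Algorithms} (pp. 2468--2479).

\bib Francq, C. and Zako\"ian, J.-M. (2022). Adaptiveness of the empirical distribution of residuals in semi-parametric conditional location scale models. {\it Bernoulli} {\bf 28}, 548--578.

\bib Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341 (version of September 2024).

\bib Johnson, V. E. (2007). Bayesian model assessment using pivotal quantities. {\it Bayesian Analysis} {\bf 2}, 719--733.

\bib Le Cam, L. (1986). {\it Asymptotic Methods in Statistical Decision Theory}. Springer, New York.

\bib Lee, S. and Wei, C.-Z. (1999). On residual empirical processes of stochastic regression models with applications to time series. {\it Annals of Statistics} {\bf 27}, 237--261.

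\bib Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. In {\it International Conference on Machine Learning} (pp. 276--284).

\bib Loynes, R. M. (1980). The empirical distribution function of residuals from generalised regression. {\it Annals of Statistics} {\bf 8}, 285--298.

\bib Luo, D., Zhu, K., Gong, H. and Li, D. (2020). Testing error distribution by kernelized Stein discrepancy in multivariate time series models. arXiv:2008.00747.

\bib Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. {\it Annals of Statistics} {\bf 24}, 307--335.

\bib M\"uller, U. U., Schick, A. and Wefelmeyer, W. (2009). Estimating the innovation distribution in nonparametric autoregression. {\it Probability Theory and Related Fields} {\bf 144}, 53--77.

\bib Neumeyer, N., Omelka, M. and Hudecov\'a, \v S. (2019). A copula approach for dependence modeling in multivariate nonparametric time series. {\it Journal of Multivariate Analysis} {\bf 171}, 139--162.

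\bib Perera, I. and Silvapulle, M. J. (2023). Bootstrap specification tests for dynamic conditional distribution models. {\it Journal of Econometrics} {\bf 235}, 949--971.

\bib Pierce, D. A. and Kopecky, K. J. (1979). Testing goodness of fit for the distribution of errors in regression models. {\it Biometrika} {\bf 66}, 1--5.

\bib Schrab, A., Guedj, B. and Gretton, A. (2022). KSD aggregated goodness-of-fit test. In {\it Advances in Neural Information Processing Systems} {\bf 35}.

\bib von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it Annals of Mathematical Statistics} {\bf 36}, 299--303.

\end{document}
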